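# LTC: Minimax-Optimal Human Preference Calibration of LLM Judges with Many Items

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM judges can supply a $d$-dimensional space that approximately contains the human preference scores of $N$ items. Cai et al. (2026) compare two estimators based on $n$ human comparisons, one confined to this space and one ignoring it, when $N$ is fixed and the approximation error $\Delta$ is of order $1/n$. We determine the best possible tradeoff. With $m=N-1-d$, the minimax excess log loss is
$$
\frac d{2n}+\frac{m\Delta}{m+2n\Delta},
$$
up to a relative error that we bound in finite samples for every connected design. Under uniform sampling this error vanishes for every calibration space and every $\Delta$ as soon as $N\to\infty$ and $n/N\to\infty$. The result also covers regular graphs without a spectral gap and, for accurate calibration spaces, budgets $n\ll N$. A single estimator, limited-translation calibration (LTC), attains the minimax risk without knowing $\Delta$ or the sampling probabilities. At the break-even point of the two earlier estimators, the minimax risk is about half their common first-order risk when $d\ll N$.

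## 1 Introduction

Human comparisons of model outputs are expensive, while LLM comparisons are cheap but imperfect. The DIAL framework of Cai et al. (2026) learns a calibration basis $M\in\mathbb R^{N\times d}$ from LLM judges and combines it with human data in a Bradley–Terry–Luce (BTL) model. Their Theorem 3 quantifies the benefit. Fix $N$, $M$ and the sampling design, keep the human probabilities away from $0$ and $1$, and let the approximation error of $\operatorname{col}(M)$ satisfy $n\Delta\to\delta$. Then $n$ times the expected excess risk tends to
$$
\frac{N-1}{2}\quad\text{(human-only fit)},\qquad \delta+\frac d2\quad\text{(fit anchored to }\operatorname{col}(M)).\tag{1}
$$
Anchoring therefore wins when $\delta<m/2$, where $m=N-1-d$.

This comparison does not identify the best achievable risk, and using it requires knowledge of $\delta$. Its proof also relies on every available pair being observed with both outcomes. Calibration matters most when items are numerous and most pairs are never shown to a human.

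We show that the optimal risk in that regime is
$$
\Psi(\Delta):=\frac d{2n}+\frac{m}{2n_\Delta}=\frac d{2n}+\frac{m\Delta}{m+2n\Delta},\qquad n_\Delta:=n+\frac m{2\Delta}.\tag{2}
$$
Thus the LLM space is worth $m/(2\Delta)$ additional human comparisons in the $m$ directions that it constrains. Its value decreases continuously with $\Delta$ and has no cutoff.

**Contributions.** (i) We prove finite-sample upper and lower bounds that both equal $\Psi$ to first order, with $N$, $d$, $\Delta$ and the design all free to vary (Theorem 1 and Corollary 2). (ii) We construct an estimator that attains $\Psi$ simultaneously for all $\Delta$, including the constant $d/2$ under exact calibration (Section 5). (iii) We show that the interior-probability assumption cannot be dropped when $N$ grows: without it, the minimax risk can be twice $(N-1)/(2n)$ (Proposition 3).

## 2 Related Work

**Shrinkage toward a Restricted Model.** The form of (2) is that of the minimax risk for a Gaussian mean in a high-dimensional ball (Pinsker, 1980), which the James–Stein (1961) estimator attains. The closest likelihood result is due to Hansen (2016), who shrinks a maximum likelihood estimator toward a restricted fit. His local minimax theorem lets $n\to\infty$ at fixed dimension and lets the dimension grow afterwards. Our bounds hold jointly in $n$ and $N$ and use the Kullback–Leibler approximation error itself, which need not be close to a quadratic form. Catalytic priors (Huang et al., 2020) regularize with labels from a simpler fitted model, and Li and Huang (2024) derive minimax rates and Gaussian-design asymptotics for that approach. LTC combines such labels with the limited-translation idea of Efron and Morris (1972).

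**Paired Comparisons and Logistic Regression in High Dimensions.** Shah et al. (2016) obtain topology-dependent minimax rates for BTL up to constants. Gao et al. (2023) find sharp $\ell_2$ constants on Erdős–Rényi graphs of at least polylogarithmic degree. Han et al. (2026) treat general graphs whose spectral gap grows faster than $(\log N)^2$, and Liu et al. (2026) allow sparse high-dimensional covariate effects. Chardon et al. (2024) bound the logistic excess risk up to constants for regular designs. These works do not determine the sharp risk under approximate calibration. Technical tools are credited where they are used.

## 3 Human preferences under approximate calibration

### 3.1 Comparison model

Let $\mathcal V_0=\{u\in\mathbb R^N:\mathbf 1^\top u=0\}$. We observe independent pairs $(X_t,Y_t)$, $t\le n$, where $X_t=e_i-e_j$ with probability $\rho_{ij}$ and
$$
Y_t\mid X_t\sim\operatorname{Bernoulli}\{\sigma(X_t^\top s)\}.
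$$
Here $\sigma$ is the logistic function and $s\in\mathcal V_0$ is the human score. Write $\Omega$ for the support of $X$, and set
$$
K_B=\{u\in\mathcal V_0:|x^\top u|\le B\text{ for all }x\in\Omega\}.
$$

**Condition 1** (Connected design and interior probabilities). The graph with edge set $\Omega$ is connected, and $s\in K_B$ for a given $B>0$.

Only sampled pairs are constrained, so $\max_i s_i-\min_i s_i$ may grow with $N$. Throughout, $c$ and $C$ denote positive constants that depend only on $B$.

Put $A(\theta)=\log(1+e^\theta)$ and $\ell_t(u)=A(X_t^\top u)-Y_tX_t^\top u$. Let $\ell_{\rm H}=n^{-1}\sum_t\ell_t$ and $R_{\rm H}=\mathbb E\ell_t$. With $P$ denoting expectation over $X$, the excess risk is
$$
\mathcal E(u):=R_{\rm H}(u)-R_{\rm H}(s)=P\operatorname{kl}(X^\top s,X^\top u),\qquad
\operatorname{kl}(\theta,\theta'):=A(\theta')-A(\theta)-\sigma(\theta)(\theta'-\theta).
$$
For a subspace $\mathcal V\subseteq\mathcal V_0$, let $\Delta_{\mathcal V}(s)=\min_{u\in\mathcal V\cap K_B}\mathcal E(u)$. Fix $M$ with centered columns and rank $d\in[1,N-2]$. A subscript $M$ refers to $\mathcal V=\operatorname{col}(M)$. The parameter class is
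$$
\mathcal S(\Delta)=\{s\in K_B:\Delta_M(s)\le\Delta\},\qquad 0\le\Delta<\infty .
$$

Cai et al. minimize over all of $\operatorname{col}(M)$. The two definitions agree whenever their minimizer lies in $K_B$. In the regime of (1), with probabilities in $[\varepsilon,1-\varepsilon]$, this holds for large $n$ if $B>\log\{(1-\varepsilon)/\varepsilon\}$, because the error of that minimizer tends to zero on every pair in $\Omega$.

### 3.2 Resolution of the design

Let $\Sigma=PXX^\top$. For a $q$-dimensional subspace $\mathcal V\subseteq\mathcal V_0$ with orthogonal projector $\Pi_{\mathcal V}$, put $\Sigma_{\mathcal V}=\Pi_{\mathcal V}\Sigma\Pi_{\mathcal V}$. Define the leverage
$$
\operatorname{lev}_{\mathcal V}(x)=x^\top(n\Sigma_{\mathcal V})^+x=\max_{0\ne u\in\mathcal V}\frac{(x^\top u)^2}{n\,u^\top\Sigma u}.
$$
Let $\kappa_{\mathcal V}(t)$ be the smallest $\kappa\in(0,1]$ such that at most $\kappa q$ of the $q$ nonzero eigenvalues of $t\Sigma_{\mathcal V}$ are below $1/\kappa$. It is small when $t$ comparisons resolve most directions of $\mathcal V$. Set $\kappa_{\mathcal V}(\infty)=0$ and $\kappa=\kappa_{\mathcal V_0}$. The definition gives
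$$
\kappa_{\mathcal V}(t)\le(t'/t)\,\kappa_{\mathcal V}(t')\qquad(t\le t'<\infty).\tag{3}
$$
Our error terms are controlled by
$$
\vartheta(\Delta)=\kappa(n_\Delta)+\chi_M+\frac1N,\qquad
\chi_M=\min\Big\{\kappa_M(n),\ d\max_{x\in\Omega}\operatorname{lev}_M(x)\Big\}.
$$
The full score space enters only at the enlarged sample size $n_\Delta$.

## 4 Minimax value of LLM calibration

**Theorem 1** (Sharp human-risk tradeoff). *Assume Condition 1. For all $N,n,\rho,M$ and $\Delta\ge0$, the following hold with $\vartheta=\vartheta(\Delta)$.*

*(i) The LTC estimator $\hat s$ of Section 5.2, which uses only the data, $M$, $\Omega$ and $B$, satisfies*
$$
\sup_{s\in\mathcal S(\Delta)}\mathbb E\,\mathcal E(\hat s)\le(1+C\vartheta^{1/21})\,\Psi(\Delta).
$$

*(ii) Let $s^\circ\in\operatorname{col}(M)\cap K_{B/2}$ and $b=\min(1,B/2)(\vartheta/3)^{1/3}$. Every estimator $\check s$ satisfies*
$$
\sup_{s\in\mathcal S(\Delta):\ s-s^\circ\in K_b}\mathbb E\,\mathcal E(\check s)\ge(1-C\vartheta^{1/3})\,\Psi(\Delta).
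$$
*This includes procedures that know $\Delta,\rho,s^\circ$ and predict an arbitrary probability for each pair.*

For $\Delta>0$, $\Psi(\Delta)$ is strictly smaller than both $\Delta+d/(2n)$ and $(N-1)/(2n)$. At $n\Delta=m/2$, those two values equal $(d+m)/(2n)$, whereas $\Psi=(d+m/2)/(2n)$.

**Corollary 2** (Exact minimax risk). *Fix $B$ and let $N\to\infty$, with all other quantities allowed to vary. In each case below, the minimax risk over $\mathcal S(\Delta)$ is $\{1+o(1)\}\Psi(\Delta)$ and LTC attains it.*

*(i) The design is uniform over all pairs and $n/N\to\infty$. No condition is placed on $M$ or $\Delta$.*

*(ii) The design is uniform over the edges of a connected regular graph, $\Psi(\Delta)\to0$, and $\chi_M\to0$.*

Case (i) includes $N\ll n\ll N\log N$, where the observed graph is typically disconnected. Case (ii) includes cycles and tori.

For uniform pairs and the normalization $M^\top M=NI_d$, we have $\chi_M\le2d\max_i\|M_{i\cdot}\|_2^2/n$. Hence a single LLM consensus direction with bounded entries requires only $\Psi(\Delta)\to0$. This permits $n\ll N$.

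**Estimated calibration spaces.** If a rank-$d$ basis $\widehat M$ is computed from LLM data independent of the human sample, Theorem 1 applies conditionally on $\widehat M$. For uniform pairs, concavity of $\Psi$ then gives
$$
\mathbb E\,\mathcal E(\hat s)\le\big\{1+C(N/n+1/N)^{1/21}\big\}\,\Psi\big(\mathbb E\Delta_{\widehat M}(s)\big).
$$
This requires no model for the judges and no relation between the two sample sizes.

**Proposition 3** (The interior condition is needed). *Under uniform sampling of all pairs, there is a sequence $n=n_N$ with $n/N\to\infty$ such that*
$$
\inf_{\check s}\sup_{s\in\mathcal V_0}\mathbb E\,\mathcal E(\check s)\ge\{1-o(1)\}\frac Nn .
$$

Along this sequence $\vartheta\to0$ and $\Psi\le(N-1)/(2n)$ for every $M$ and $\Delta$. Amari and Murata (1993) described the analogous factor of two between noiseless and noisy learning curves in fixed dimension.

## 5 LTC: Estimation and adaptive calibration

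### 5.1 Calibration at a fixed weight

For a subspace $\mathcal V\subseteq\mathcal V_0$ of dimension $q\ge1$, let $\tilde s_{\mathcal V}$ minimize $\ell_{\rm H}$ over $\mathcal V\cap K_B$. This set is compact, and ties in all minimizations are broken by a fixed rule. Define
$$
\omega_{\mathcal V}=\frac nq\,P\big[\operatorname{lev}_{\mathcal V}\min(1,\operatorname{lev}_{\mathcal V})\big]\in(0,1].
$$

**Proposition 4** (Anchored fit). *Under Condition 1,*
$$
\mathbb E\,\mathcal E(\tilde s_{\mathcal V})\le(1+C\omega_{\mathcal V}^{1/6})\Big(\Delta_{\mathcal V}+\frac q{2n}\Big).
$$

A natural next step is to move the human-only fit a fraction $\alpha\in(0,1)$ toward $\tilde s_M$. In a Gaussian model this multiplies the approximation error by $\alpha^2$. Here, if a true contrast is $0$ and the anchored contrast is $h\ne0$, the cost is
$$
\operatorname{kl}(0,\alpha h)=\log\cosh(\alpha h/2)>\alpha^2\operatorname{kl}(0,h).
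$$
With many items, a small $\Delta$ can come entirely from a few pairs with $h$ of order one, so this gap affects the leading constant. We therefore limit the influence of the anchor on each comparison.

Let $s^+$ minimize $\ell_{\rm H}$ over $K_{B+1}$, and put $\hat p_t=\sigma(X_t^\top s^+)$ and $\tilde p_t=\sigma(X_t^\top\tilde s_M)$. Let $[\,\cdot\,]_\tau$ denote truncation to $[-\tau,\tau]$. Define
$$
\hat s_{\alpha,\tau}\in\operatorname*{argmin}_{u\in K_B}\ \sum_{t=1}^n\Big\{A(X_t^\top u)-\big(Y_t+\alpha[\tilde p_t-\hat p_t]_\tau\big)X_t^\top u\Big\}.\tag{4}
$$
This is a convex BTL fit with shifted labels.

**Proposition 5** (Risk at a fixed weight). *Under Condition 1, for $s\in\mathcal S(\Delta)$, $\alpha\in[0,1]$ and $\kappa(n)^{1/10}\le\tau\le1$,*
$$
\mathbb E\,\mathcal E(\hat s_{\alpha,\tau})\le\frac d{2n}+(1-\alpha)^2\frac m{2n}+\alpha^2\Delta+C\tau\Big(\frac Nn+\alpha\Delta\Big).
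$$

The first three terms sum to $\Psi(\Delta)$ at $\alpha=m/(m+2n\Delta)$. In the fixed-$N$ regime of (1), this weight and $\tau=n^{-1/11}$ give
$$
\limsup n\,\mathbb E\,\mathcal E\le \frac d2+\frac{m\delta}{m+2\delta},
$$
the classical value for oracle linear shrinkage.

### 5.2 Adaptive choice of the weight

Reserve the last $n_2=\lfloor n/\sqrt N\rfloor$ comparisons. On the first $n_1=n-n_2$, compute the following candidates $s^{(k)}$ with prior masses $\pi_k$:

- the anchored fit $\tilde s_M$, with mass $1-1/N$;
- the fits $\hat s_{\alpha,\tau}$ for $\alpha\in\{0,\frac1N,\dots,\frac{N-1}N\}$ and $\tau\in\{\frac1N,\dots,1\}$, each with mass $N^{-3}$.

Combine them by mirror averaging (Juditsky et al., 2008). With $\beta=\sigma'(B)$ and weights normalized over $k$, set
$$
\text{(LTC)}\qquad
\hat s=\frac1{n_2+1}\sum_{j=0}^{n_2}\sum_k\pi_{jk}\,s^{(k)},\qquad
\pi_{jk}\propto\pi_k\exp\Big\{-\beta\sum_{t=n_1+1}^{n_1+j}\ell_t(s^{(k)})\Big\}.
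$$
The large mass on $\tilde s_M$ makes the cost of adaptation $o(1/n)$ under exact calibration as $N\to\infty$. This preserves the constant even when $d=1$.

## 6 Discussion

With many items, the threshold between anchoring and ignoring the judges is replaced by the optimal curve (2), which can be attained without knowing how accurate the judges are.

The results are first-order statements. We have not optimized the exponents $1/21$ and $1/3$ or the dependence on $B$, so the bounds do not certify a numerical gain for small leaderboards. LTC needs the bound $B$ and the set of available pairs, and its benchmark is the best calibration obeying that bound. The exact risk when $n$ is proportional to $N$ and $\Delta$ stays positive remains open.

## References

- Amari, S. and Murata, N. (1993). Statistical theory of learning curves under entropic loss criterion. *Neural Computation* 5.
- Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. *Ann. Statist.* 39.
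- Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* 46.
- Cai, Z., Fan, Y., Chen, S. and Du, J.-H. (2026). DIAL: Position-debiased LLM judges with adaptive human preference calibration. arXiv:2609.31215.
- Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
- Efron, B. and Morris, C. (1972). Limiting the risk of Bayes and empirical Bayes estimators, Part II. *J. Amer. Statist. Assoc.* 67.
- Gao, C., Shen, Y. and Zhang, A. Y. (2023). Uncertainty quantification in the Bradley–Terry–Luce model. *Information and Inference* 12.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Han, R., Luo, Y. and Xu, Y. (2026). Bradley–Terry model under general comparison graphs. arXiv:2610.06237.
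- Hansen, B. E. (2016). Efficient shrinkage in parametric models. *J. Econometrics* 190, 115–132.
- Huang, D., Stein, N., Rubin, D. B. and Kou, S. C. (2020). Catalytic prior distributions with application to generalized linear models. *PNAS* 117.
- James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1.
- Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. *Ann. Statist.* 36.
- Li, W. and Huang, D. (2024). Regularization using synthetic data for high-dimensional inference. arXiv:2407.04194.
- Liu, Y., Lin, Y., Han, R. and Xu, Y. (2026). High-dimensional covariate-assisted ranking. arXiv:2610.26796.
- Lyons, R. and Oveis Gharan, S. (2018). Sharp bounds on random walk eigenvalues via spectral embedding. *IMRN* 2018(24), 7555–7605.
- Mao, C., Weed, J. and Rigollet, P. (2018). Minimax rates and efficient algorithms for noisy sorting. *ALT*.
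- Nakakita, S. (2024). Dimension-free uniform concentration bound for logistic regression. arXiv:2405.18055.
- Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.
- Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math.* 34.
- Shah, N. B., Balakrishnan, S., Bradley, J., Parekh, A., Ramchandran, K. and Wainwright, M. J. (2016). Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR* 17.

# Appendix

**Organization.**

| Appendix | Content |
|---|---|
| A | Design lemmas, transfer to population risk, and Proposition 4 |
| B | Proposition 5 and Theorem 1(i) |
| C | Theorem 1(ii) |
| D | Corollary 2 and Proposition 3 |

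**Notation.** Let $P_n$ be the sample average, $\langle f,g\rangle=P_nfg$ and $\|f\|^2=P_nf^2$. Inside these expressions a score $u$ stands for $(X_t^\top u)_{t\le n}$, and operations act entrywise. The Euclidean norm is $\|\cdot\|_2$, and $|u|_L^2=u^\top Lu$. Put
$$
p=\sigma(s),\quad w=\sigma'(s)\in[c,\tfrac14],\quad \xi=Y-p,\quad \mathcal E_n(u)=P_n\operatorname{kl}(s,u).
$$
Then $\ell_{\rm H}(u)-\ell_{\rm H}(s)=\mathcal E_n(u)-\langle\xi,u-s\rangle$.

Given the design $(X_t)_{t\le n}$, the vector $G=\sum_tX_t\xi_t$ is centered with covariance $\hat L=\sum_tw_tX_tX_t^\top$. For a $q$-dimensional $\mathcal V$, the score $z_{\mathcal V}=(\Pi_{\mathcal V}\hat L\Pi_{\mathcal V})^+G$ therefore satisfies
$$
\langle wz_{\mathcal V},u\rangle=\langle\xi,u\rangle\quad(u\in\mathcal V),\qquad \mathbb E\langle wz_{\mathcal V},z_{\mathcal V}\rangle\le q/n.\tag{5}
$$

## A Supporting Results for Fixed-Space Risk

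Fix $\mathcal V$ of dimension $q$ and drop its subscript from $\operatorname{lev}$, $\omega$ and $z$.

### A.1 Scalar and design preliminaries

**Lemma A.1** (Scalar bounds). *Let $\theta,\theta+y\in[-B-1,B+1]$, and let $k$ be either $\operatorname{kl}(\theta,\theta+y)$ or $\operatorname{kl}(\theta+y,\theta)$. Then $cy^2\le k\le y^2/8$ and $|k-\sigma'(\theta)y^2/2|\le C|y|^3$. For every real $f$,*
$$
fy-k\le\frac{f^2}{2\sigma'(\theta)}+Cf^2\min(1,|f|).\tag{6}
$$

*Proof.* The first two claims follow from Taylor's theorem. The left side of (6) is nonpositive unless $|y|\le C\min(1,|f|)$. In that case, use the expansion of $k$ and complete the square. ∎

We also use the identity $\operatorname{kl}(\theta,\theta')+\operatorname{kl}(\theta',\theta)=\{\sigma(\theta')-\sigma(\theta)\}(\theta'-\theta)$.

**Lemma A.2** (Design bounds).

*(i) $\omega\le10\kappa_{\mathcal V}(n)$ and $\omega\le\max_\Omega\operatorname{lev}$. In particular, $\omega_M\le10\chi_M$.*

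*(ii) $\mathbb EP_nz^4\le C\omega q/n$.*

*(iii) The trace $T$ of $(I+\hat L)^{-1}$ on $\mathcal V_0$ satisfies $\mathbb ET\le C\kappa(n)N$.*

*Proof.* (i) Since $nP\operatorname{lev}=q$, the second bound is immediate. Write $\kappa=\kappa_{\mathcal V}(n)$. Split $\operatorname{lev}=l_0+l_1$ according to the eigenvalues of $n\Sigma_{\mathcal V}$ below $1/\kappa$ and those at least $1/\kappa$. Then $nPl_0\le\kappa q$, and $l_1\le2\kappa$ because $\|x\|_2^2=2$. Considering which of $l_0,l_1$ is larger gives
$$
\operatorname{lev}\min(1,\operatorname{lev})\le2l_0+8\kappa l_1 .
$$
Taking expectations proves the first bound.

(ii) Let $y_t=\{(n\Sigma_{\mathcal V})^+\}^{1/2}X_t$ and $S=\sum_ty_ty_t^\top$, so that $\mathbb ES=I$ on $\mathcal V$. Let $S'$ be the sum restricted to $\|y_t\|_2\le1$. Then
$$
I-S\preceq(\mathbb ES'-S')+(I-\mathbb ES').
$$
The first matrix on the right has expected squared Frobenius norm at most $\omega q$. The second is positive semidefinite with trace at most $\omega q$. Count the eigenvalues of each that exceed $1/4$. By Weyl's inequality, the number $J$ of eigenvalues of $S$ below $1/2$ satisfies $\mathbb EJ\le20\omega q$.

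Split $H_t=y_t^\top S^+y_t\le1$ according to the eigenvalues of $S$ at least $1/2$ and those below $1/2$. The first part is at most $\min\{1,2\operatorname{lev}(X_t)\}$, and the second parts sum to at most $J$. Hence $\mathbb E\sum_tH_t^2\le C\omega q$.

Given the design, $X_t^\top z$ has variance at most $CH_t$. It is a linear combination of the independent, centered, bounded variables $\xi_j$, whose variances are at least $c$. Its fourth moment is therefore at most $CH_t^2$.

(iii) Take $\mathcal V=\mathcal V_0$. On a subspace of codimension at most $J+\kappa N$,
$$
u^\top\hat Lu\ge c\,n\,u^\top\Sigma u\ge c\|u\|_2^2/\kappa .
$$
The min–max principle gives $T\le J+C\kappa N$. Now use (i). ∎

### A.2 From sample risk to population risk

The next lemma uses the Gaussian PAC-Bayes smoothing of Audibert and Catoni (2011) and Oliveira (2016); see Nakakita (2024) for an application to logistic loss. We center the smoothing bias at the best approximation, which keeps the remainder smaller than $\Delta_{\mathcal V}+q/n$.

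**Lemma A.3** (Risk transfer). *Every data-dependent $\hat u\in\mathcal V\cap K_B$ satisfies*
$$
\mathbb E\,\mathcal E(\hat u)\le(1+C\omega^{1/6})\,\mathbb E\,\mathcal E_n(\hat u)+C\omega^{1/6}(\Delta_{\mathcal V}+q/n).
$$

*Proof.* Let $a$ attain $\Delta_{\mathcal V}$. Fix a smooth cutoff $0\le\phi\le1$ that equals one on $[-B,B]$ and vanishes outside $[-B-1,B+1]$. For $x\in\Omega$, set
$$
g_x(y)=\phi(x^\top a+y)\operatorname{kl}(x^\top s,x^\top a+y).
$$
This function and its first three derivatives are bounded by $C$, and $0\le g_x(y)\le\{x^\top(a-s)+y\}^2$.

Let $\eta\in(0,1]$ and $\gamma\sim\mathcal N\{0,\eta^{-2}(n\Sigma_{\mathcal V})^+\}$. Put
$$
\bar g_x(y)=\mathbb E_\gamma g_x(y+x^\top\gamma),\qquad
\nu(x)=\min\{1,\eta^{-2}\operatorname{lev}(x)\}.
$$
Then $P\nu^2\le\eta^{-4}\omega q/n$. A second-order expansion of $g_x'$, together with its boundedness, gives $|\bar g_x'-g_x'|\le C\nu(x)$. With the deterministic function $r(x)=\bar g_x(0)-g_x(0)$, it follows that
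$$
|\bar g_x(y)-g_x(y)-r(x)|\le C\nu(x)|y|\le C\{\eta y^2+\nu(x)^2/\eta\}.\tag{7}
$$
If $u=a+v\in\mathcal V\cap K_B$, the two upper bounds on $g_x$ also give
$$
\mathbb E_\gamma g_x\{x^\top(v+\gamma)\}^2\le C\{\operatorname{kl}(x^\top s,x^\top u)+\nu(x)^2\}.\tag{8}
$$

For $v\in\mathcal V$, define
$$
F(v)=n\eta(P-P_n)g_X(X^\top v)-\tfrac12n\eta^2Pg_X(X^\top v)^2 .
$$
Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we have $\mathbb Ee^{F(v)}\le1$. Thus $\Xi=\log\mathbb E_\gamma e^{F(\gamma)}$ has $\mathbb E\Xi\le0$. The variational formula for relative entropy gives, simultaneously for all $v\in\mathcal V$,
$$
\mathbb E_\gamma F(v+\gamma)\le\Xi+\tfrac12\eta^2n\,v^\top\Sigma v .
$$
Take $v=\hat u-a$, divide by $n\eta$, and apply (7) and (8). This yields
$$
\mathcal E(\hat u)-\mathcal E_n(\hat u)\le\frac{\Xi}{n\eta}-(P-P_n)r+C\eta\,\mathcal E(\hat u)+C(P+P_n)\{\eta(X^\top v)^2+\nu^2/\eta\}.
$$
By Lemma A.1, $(x^\top v)^2\le C\{\operatorname{kl}(x^\top s,x^\top\hat u)+\operatorname{kl}(x^\top s,x^\top a)\}$. Taking expectations gives
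$$
(1-C\eta)\,\mathbb E\,\mathcal E(\hat u)\le(1+C\eta)\,\mathbb E\,\mathcal E_n(\hat u)+C\eta\Delta_{\mathcal V}+C\eta^{-5}\omega q/n .
$$
Choose $\eta=c\,\omega^{1/6}$ with $c$ small enough that $C\eta\le1/2$. ∎

### A.3 Proof of Proposition 4

The following argument adapts the variational-inequality proof of sharp oracle inequalities for constrained least squares (see Bellec, 2018).

**Lemma A.4** (Sample risk and covariance). *For $\eta\in(0,1]$, put $r_\eta=\eta(\Delta_{\mathcal V}+q/n)+\omega q/(\eta n)$. Then*
$$
\mathbb E\,\mathcal E_n(\tilde s_{\mathcal V})\le\Delta_{\mathcal V}+\frac q{2n}+Cr_\eta,\qquad
\mathbb E\langle\xi,\tilde s_{\mathcal V}-s\rangle\le\frac qn+Cr_\eta .
$$

*Proof.* Let $\bar s$ minimize $\mathcal E_n$ over $\mathcal V\cap K_B$. It depends on the data only through the design, and $\mathbb E\,\mathcal E_n(\bar s)\le\Delta_{\mathcal V}$. Write $\tilde s=\tilde s_{\mathcal V}$ and $v=\tilde s-\bar s$. The two optimality conditions are
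$$
\langle\sigma(\tilde s)-p,v\rangle\le\langle\xi,v\rangle,\qquad\langle\sigma(\bar s)-p,v\rangle\ge0 .
$$
Put $U_1=\langle\xi,v\rangle-P_n\operatorname{kl}(\tilde s,\bar s)$ and $U_2=\langle\xi,v\rangle-P_n\operatorname{kl}(\bar s,\tilde s)$. The first condition gives
$$
\mathcal E_n(\tilde s)-\mathcal E_n(\bar s)=\langle\sigma(\tilde s)-p,v\rangle-P_n\operatorname{kl}(\tilde s,\bar s)\le U_1 .
$$
The two conditions together give $P_n\{\operatorname{kl}(\tilde s,\bar s)+\operatorname{kl}(\bar s,\tilde s)\}\le\langle\xi,v\rangle$, so $\langle\xi,v\rangle\le U_1+U_2$.

By (5), $\langle\xi,v\rangle=\langle wz,v\rangle$. Apply (6) at $\theta=\bar s$ with $f=wz$, and use $1/\sigma'(\bar s)\le1/w+C|\bar s-s|$. For $i=1,2$,
$$
\begin{aligned}
U_i&\le\tfrac12\langle wz,z\rangle+CP_n\big(z^2|\bar s-s|+|z|^3\big)\\
&\le(\tfrac12+C\eta)\langle wz,z\rangle+C\eta\,\mathcal E_n(\bar s)+CP_nz^4/\eta .
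\end{aligned}
$$
Hence $\mathbb EU_i\le q/(2n)+Cr_\eta$ by (5) and Lemma A.2(ii). Both claims follow, since $\mathbb E\langle\xi,\bar s-s\rangle=0$. ∎

Proposition 4 follows by taking $\eta=\sqrt\omega$ and applying Lemma A.3. ∎

## B Upper Bounds for LTC

### B.1 Linearization of the human-only pilot

In B.1 and B.2, write $z=z_{\mathcal V_0}$ and assume $\kappa(n)\le\tau^{10}\le1$.

**Lemma B.1** (Approximation with small contrasts). *There is a random $z'\in K_{\tau^2}$ such that*
$$
\mathbb E\|z-z'\|^2+\mathbb E\|\hat p-p-wz'\|^2\le C\tau^4N/n .
$$

*Proof.* Let $z^\flat=(I+\hat L)^{-1}G$. Diagonalizing $\hat L$ shows that, given the design, both $|z-z^\flat|_{\hat L}^2$ and $\|z^\flat\|_2^2$ have expectation at most $T$. By Lemma A.2(iii), $\mathbb ET\le C\tau^{10}N$.

Define $r\in\mathbb R^N$ by $r_i=z^\flat_i-[z^\flat_i]_{\tau^2/2}$, and let $z'$ be $z^\flat-r$ after centering. Then $z'\in K_{\tau^2}$. The support $\hat S$ of $r$ satisfies
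$$
\mathbb E|\hat S|\le4\tau^{-4}\,\mathbb ET\le C\tau^6N .
$$
Soft thresholding is monotone, $1$-Lipschitz and sign preserving. Since $\hat L$ is a graph Laplacian,
$$
|r|^2_{\hat L}\le r^\top(I+\hat L)z^\flat=r^\top G .
$$
Let $\varepsilon_t=\xi_t/\sqrt{w_t}$. For $S\subseteq\{1,\dots,N\}$, let $Q_S$ be the orthogonal projector in $\mathbb R^n$ onto $\{(\sqrt{w_t}X_t^\top u)_t:\operatorname{supp}u\subseteq S\}$. The last display and Cauchy–Schwarz give $|r|_{\hat L}\le\|Q_{\hat S}\varepsilon\|_2$.

Given the design, Hoeffding's lemma gives $\mathbb Ee^{v^\top\varepsilon}\le e^{C\|v\|_2^2}$. Integrating over a Gaussian $v$ of small variance in the range of $Q_S$ yields $\mathbb E\exp(c\|Q_S\varepsilon\|_2^2)\le2^{|S|}$. Therefore
$$
\mathbb E\sum_S\tau^{4|S|}\exp(c\|Q_S\varepsilon\|_2^2)\le(1+2\tau^4)^N .
$$
Keeping only $S=\hat S$ and applying Jensen's inequality gives
$$
c\,\mathbb E|r|^2_{\hat L}\le2\tau^4N+4\log(1/\tau)\,\mathbb E|\hat S|\le C\tau^4N .
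$$
Since $\|u\|^2\le C|u|_{\hat L}^2/n$, this proves the bound on $z-z'$. With (5), it also gives $\mathbb E\|z'\|^2\le CN/n$.

Now $s+z'\in K_{B+1}$. Put $v=s^+-s-z'$. Optimality of $s^+$ and (5) give
$$
c\|v\|^2\le\langle\hat p-\sigma(s+z'),v\rangle\le\langle p+wz-\sigma(s+z'),v\rangle\le(\|z-z'\|+\tau^2\|z'\|)\,\|v\| .
$$
Finally, $\|\hat p-p-wz'\|\le\|v\|+\tau^2\|z'\|$, which completes the proof. ∎

### B.2 Proof of Proposition 5

**Part 1: Reduction to the label error.** Write $\hat u=\hat s_{\alpha,\tau}$, and define
$$
f=wz+\alpha[\tilde p-\hat p]_\tau,\qquad f'=wz'+\alpha[\tilde p-p-wz']_\tau .
$$
Then $|f'|\le2\tau$, and $\mathbb E\|f-f'\|^2\le C\tau^4N/n$ by Lemma B.1.

Optimality in (4), with (5), gives $\langle\sigma(\hat u)-p,\hat u-s\rangle\le\langle f,\hat u-s\rangle$. By (6),
$$
\mathcal E_n(\hat u)\le\langle f,\hat u-s\rangle-P_n\operatorname{kl}(\hat u,s)\le P_n\Big\{\frac{f^2}{2w}+Cf^2\min(1,|f|)\Big\}.
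$$
We have $f^2\le(1+\tau)f'^2+2(f-f')^2/\tau$. Considering whether $|f-f'|\le|f'|$ also gives $f^2\min(1,|f|)\le16\tau f'^2+4(f-f')^2$. Thus
$$
\mathbb E\,\mathcal E_n(\hat u)\le(1+C\tau)\,\mathbb EP_n\frac{f'^2}{2w}+C\tau\frac Nn .\tag{9}
$$

**Part 2: An inequality for each comparison.** Let $h=\tilde s_M-s$. We claim that, entrywise,
$$
\frac{f'^2}{2w}\le(1-\alpha)^2\frac{wz'^2}2+\alpha(1-\alpha)wz'h+\alpha^2\operatorname{kl}(s,s+h)+C\tau(z'^2+\alpha h^2).\tag{10}
$$
Put $D=\tilde p-p=\sigma(s+h)-\sigma(s)$, and note that $|wz'|\le\tau/4$.

Suppose first that $|D-wz'|\le\tau$. Then $|h|\le C\tau$, so
$$
f'=w\{(1-\alpha)z'+\alpha h\}+O(\alpha\tau|h|),\qquad wh^2/2\le\operatorname{kl}(s,s+h)+C\tau h^2 .
$$
Squaring proves (10).

Suppose instead that $|D-wz'|>\tau$. Then $|h|\ge4|D|\ge\tau$. The number $D_0=wz'+[D-wz']_\tau$ lies between $0$ and $D$, so $D_0=\sigma(s+h_0)-\sigma(s)$ for some $h_0$ between $0$ and $h$. Replacing $D$ by $D_0$ leaves $f'$ unchanged. The first case therefore gives (10) with $h_0$ in place of $h$. The claim follows because
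$$
\operatorname{kl}(s,s+h_0)\le\operatorname{kl}(s,s+h),\qquad h_0^2\le h^2,\qquad|z'(h-h_0)|\le\tau^2|h|\le\tau h^2 .
$$

**Part 3: Expectations.** Leverage increases with the subspace, so $d\,\omega_M\le(N-1)\omega_{\mathcal V_0}\le10\tau^{10}N$. Lemma A.4 with $\eta=\tau$, together with (5), gives
$$
\mathbb E\,\mathcal E_n(\tilde s_M)\le\Delta+\frac d{2n}+C\tau\Big(\Delta+\frac Nn\Big),\qquad
\mathbb E\langle wz,h\rangle\le\frac dn+C\tau\Big(\Delta+\frac Nn\Big).
$$
In particular, $\mathbb E\|h\|^2\le C(\Delta+N/n)$. To pass from $z$ to $z'$, we use Lemma B.1 in the bounds
$$
\mathbb E\langle wz',z'\rangle\le\frac{N-1}n+C\tau\frac Nn,\qquad
\alpha\langle w(z'-z),h\rangle\le\|z-z'\|^2/\tau+\tau\alpha\|h\|^2 .
$$
Substituting into (9) and (10) gives
$$
\mathbb E\,\mathcal E_n(\hat u)\le(1-\alpha)^2\frac{m+d}{2n}+\alpha(1-\alpha)\frac dn+\alpha^2\Big(\Delta+\frac d{2n}\Big)+C\tau\Big(\frac Nn+\alpha\Delta\Big).
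$$
The terms in $d$ sum to $d/(2n)$. Lemma A.3 for $\mathcal V_0$ finishes the proof, since $\Delta_{\mathcal V_0}=0$ and $\omega_{\mathcal V_0}^{1/6}\le C\tau$. ∎

### B.3 Proof of Theorem 1(i)

**Part 1: Aggregation.** As a function of $X_t^\top u$, the loss has second derivative at least $\beta$ on $K_B$ and first derivative at most one in absolute value. Hence $e^{-\beta\ell_t}$ is concave on $K_B$.

Condition on the first $n_1$ comparisons and adjoin an independent comparison numbered $n+1$. Let $u_j=\sum_k\pi_{jk}s^{(k)}$, and let $Z_j$ be the normalizer of $\pi_{j\cdot}$. Concavity gives $\exp\{-\beta\ell_{n_1+j+1}(u_j)\}\ge Z_{j+1}/Z_j$. Telescoping, for every $k$,
$$
\sum_{j=0}^{n_2}\ell_{n_1+j+1}(u_j)\le\sum_{j=0}^{n_2}\ell_{n_1+j+1}(s^{(k)})+\beta^{-1}\log(1/\pi_k).
$$
Each $u_j$ is independent of the comparison on which it is evaluated. Convexity of $\mathcal E$ and $n_2+1\ge n/\sqrt N$ therefore give
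$$
\mathbb E\,\mathcal E(\hat s)\le\mathbb E\,\mathcal E(s^{(k)})+C\sqrt N\log(1/\pi_k)/n .\tag{11}
$$

**Part 2: Two candidates.** We have $n/n_1\le1+3/\sqrt N\le3$. Passing from $n$ to $n_1$ thus multiplies $\kappa(n)$ and $\omega_M$ by at most $3$.

For the anchored candidate, $\log(1/\pi_k)\le2/N$. Since $d\ge1$, Proposition 4, Lemma A.2(i) and (11) give
$$
\mathbb E\,\mathcal E(\hat s)\le(1+C\vartheta^{1/6})\Big(\Delta+\frac d{2n}\Big).\tag{12}
$$

Next put $\alpha_*=m/(m+2n_1\Delta)$. Choose grid points with $0\le\alpha_*-\alpha\le1/N$ and $0\le\tau-\kappa(n_1)^{1/10}\le1/N$. At sample size $n_1$, the leading terms in Proposition 5 exceed their minimum over $\alpha$ by
$$
(\alpha_*-\alpha)^2\Big(\Delta+\frac m{2n_1}\Big)\le\frac{\alpha_*}N\Big(\Delta+\frac m{2n_1}\Big)\le\frac1{2n_1}.
$$
That minimum is at most $(n/n_1)\Psi$. Also $\alpha\Delta\le m/(2n_1)$ and $\Psi\le N/n$. Hence (11) gives
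$$
\mathbb E\,\mathcal E(\hat s)\le\Psi+C\Big\{\kappa(n)^{1/10}+\frac{\log N}{\sqrt N}\Big\}\frac Nn .\tag{13}
$$

**Part 3: Combination.** Let $R=n_\Delta/n\in(1,\infty]$, and note that $\vartheta\le3$.

If $R\ge3\vartheta^{-1/21}$, then $R\ge2$. The identity $m/(2n_\Delta)=(1-1/R)\Delta$ gives $\Delta+d/(2n)\le(1+2/R)\Psi$, and (12) proves the claim.

Otherwise use (13). By (3), $\kappa(n)\le R\vartheta$. Since $\Psi\ge(N-1)/(2n_\Delta)$ and $N\ge3$,
$$
N/n_\Delta\le3\Psi.\tag{14}
$$
The relative error in (13) is thus at most $CR(R\vartheta)^{1/10}\le C\vartheta^{1/21}$. ∎

## C The Minimax Lower Bound

Let $L=P\{\sigma'(X^\top s^\circ)XX^\top\}$, so that $c\Sigma\preceq L\preceq\Sigma/4$. For a density $\pi$ on a subspace, write $J(\varphi)=\int(\partial_\varphi\pi)^2/\pi$ for its information in direction $\varphi$.

### C.1 A prior supported on a ball and a box

**Lemma C.1.** *Let $\mathcal V\subseteq\mathcal V_0$ have dimension $k\ge1$, and let $r,a\in(0,\infty]$, not both infinite. There is a $C^2$ density on $\mathcal V$, supported in $\{|u|_L\le r,\ \|u\|_\infty\le a\}$, such that every $L$-orthonormal family $(\varphi_i)$ in $\mathcal V$ satisfies*
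$$
\sum_iJ(\varphi_i)\le\frac{k(k+C\sqrt k)}{r^2}+\frac C{a^2}\sum_i\|\varphi_i\|_2^2 .
$$

*Proof.* With $\nu=2+\sqrt k$, take
$$
\pi(u)\propto(1-|u|_L^2/r^2)_+^{\nu}\prod_{j=1}^N(1-u_j^2/a^2)_+^3 .
$$
This density is $C^2$ with compact support, so $\int\partial_\varphi^2\pi=0$ and $J(\varphi)=\mathbb E_\pi\partial^2_\varphi(-\log\pi)$. We bound the contribution of each factor. A factor with infinite radius is constant and contributes nothing.

*Box factors.* Put $\psi(y)=-3\log(1-y^2/a^2)$. Then $\psi''$ is even and increasing in $|y|$. A coordinate that vanishes on $\mathcal V$ contributes nothing.

Any other coordinate $u_j$ has density proportional to $e^{-\psi}g$, where $g$ is a marginal of the product of the remaining factors. Marginals of log-concave functions are log-concave (Prékopa, 1973). Since $g$ is also even, it is nonincreasing in $|y|$. Chebyshev's association inequality gives
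$$
\mathbb E_\pi\psi''(u_j)\le\frac{\int_{-a}^a\psi''e^{-\psi}}{\int_{-a}^a e^{-\psi}}=\frac C{a^2}.
$$
The box factors thus contribute at most $C\|\varphi\|_2^2/a^2$ to $J(\varphi)$.

*Ball factor.* Put $U=|u|_L^2/r^2$. The Hessian of $-\nu\log(1-U)$ is positive semidefinite. Its trace in $L$-orthonormal coordinates is
$$
\frac{2\nu}{r^2}\Big\{\frac k{1-U}+\frac{2U}{(1-U)^2}\Big\},
$$
which increases with $U$. Without the box factors, $U\sim\operatorname{Beta}(k/2,\nu+1)$. Those factors are nonincreasing along rays from the origin, so they make $U$ stochastically smaller. The expected trace is therefore at most its Beta expectation, which is
$$
\frac{k(k+2\nu)\nu}{(\nu-1)r^2}\le\frac{k(k+C\sqrt k)}{r^2}.\qquad∎
$$

### C.2 Proof of Theorem 1(ii)

**Part 1: Reduction to quadratic loss.** Let $\mathcal V_1=\operatorname{col}(M)$, and let $\mathcal V_2$ be its $L$-orthogonal complement in $\mathcal V_0$. We draw $s=s^\circ+u$, where $u=u_1+u_2$ has independent components satisfying
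$$
u_j\in\mathcal V_j\cap K_{b/2},\qquad|u_2|_L^2\le2e^{-b}\Delta .\tag{15}
$$
Since $|(\log\sigma')'|\le1$, the function $\sigma'$ is within a factor $e^{b}$ of $\sigma'(x^\top s^\circ)$ on $I_x=[x^\top s^\circ-b,\,x^\top s^\circ+b]$. Both $s$ and $s^\circ+u_1$ lie in $K_B$, and
$$
\Delta_M(s)\le\mathcal E(s^\circ+u_1)\le e^b|u_2|_L^2/2\le\Delta .
$$
Thus the prior is supported on the class in the theorem.

Given any predictor, truncating its logit at $x$ to $I_x$ does not increase the excess risk. Subtract $x^\top s^\circ$ and project the result onto $\{x\mapsto x^\top v:v\in\mathcal V_0\}$, using the weights $\Pr(X=x)\sigma'(x^\top s^\circ)$. This produces an estimator $\check u\in\mathcal V_0$ with
$$
\mathcal E(\check s)\ge\tfrac12e^{-b}|\check u-u|_L^2 .\tag{16}
$$

We use the directional van Trees inequality (Gill and Levit, 1995). For a smooth model on a finite sample space and a prior as in Lemma C.1, it states that a linear functional with derivative one along $\varphi$ has Bayes squared error at least $1/\{\mathbb EI_u(\varphi)+J(\varphi)\}$. Here $I_u(\varphi)$ is the Fisher information of the data along $\varphi$.

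If $|\varphi|_L=1$, then $I_u(\varphi)\le ne^b$. Apply the inequality to $\varphi_i^\top Lu$ for an $L$-orthonormal family $\varphi_1,\dots,\varphi_l$ in $\mathcal V_j$. By Cauchy–Schwarz, the $\mathcal V_j$ component of the error satisfies
$$
\mathcal B_j:=\mathbb E|\check u_j-u_j|_L^2\ge\frac{l^2}{l\,ne^b+\sum_iJ(\varphi_i)},\tag{17}
$$
where the right side is read as zero if $l=0$.

**Part 2: The calibration directions.** We consider two priors for $u_1$.

First take $r=\infty$ and $a=b/4$ in Lemma C.1. By the definition of $\kappa_M=\kappa_M(n)$, there are $l\ge(1-\kappa_M)d$ $L$-orthonormal vectors in $\mathcal V_1$ with $\|\varphi_i\|_2^2\le C\kappa_Mn$. Then (17) gives
$$
\mathcal B_1\ge\frac{(1-\kappa_M)d}{n(e^b+C\kappa_M/b^2)} .
$$

Alternatively, put $\lambda=\max_\Omega\operatorname{lev}_M$, and take $a=\infty$ and $r^2=cb^2/(n\lambda)$. Since $(x^\top u_1)^2\le Cn\lambda|u_1|_L^2$, the requirement on $u_1$ in (15) holds for small $c$. Using a full basis in (17) gives
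$$
\mathcal B_1\ge\frac d{n(e^b+Cd\lambda/b^2)} .
$$

Choosing the prior that corresponds to the smaller term in $\chi_M$ yields
$$
\mathcal B_1\ge\frac dn\big(1-Cb-C\chi_M/b^2\big).\tag{18}
$$

**Part 3: The remaining directions.** If $\Delta=0$, set $u_2=0$; then $n_\Delta=\infty$ and (19) below is trivial. Otherwise take $r^2=2e^{-b}\Delta$ and $a=b/4$, and write $\kappa=\kappa(n_\Delta)$.

Intersect $\mathcal V_2$ with the span of the eigenvectors of $n_\Delta\Sigma$ whose eigenvalues are at least $1/\kappa$. The intersection has dimension $l\ge m-\kappa N$, and its $L$-unit vectors satisfy $\|\varphi\|_2^2\le C\kappa n_\Delta$. The denominator in (17) is at most
$$
mne^b+\frac{e^bm(m+C\sqrt m)}{2\Delta}+\frac{Cm\kappa n_\Delta}{b^2}\le m\,n_\Delta\Big(1+Cb+\frac C{\sqrt m}+\frac{C\kappa}{b^2}\Big).
$$
Since $m\ge l^2/m\ge m-2\kappa N$, we obtain
$$
\mathcal B_2\ge\frac m{n_\Delta}-\frac{CN}{n_\Delta}\Big(b+\frac1{\sqrt N}+\frac\kappa{b^2}\Big).\tag{19}
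$$

Combining (14), (16), (18) and (19), the Bayes excess risk is at least
$$
\Psi\,\{1-C(b+\vartheta/b^2+N^{-1/2})\}\ge(1-C\vartheta^{1/3})\,\Psi .\qquad∎
$$

## D Additional Results

### D.1 Proof of Corollary 2

For uniform pairs, $\Sigma=\frac2{N-1}\Pi_{\mathcal V_0}$. Hence $\kappa_{\mathcal V}(t)\le(N-1)/(2t)$ for every $\mathcal V$, and $\vartheta\le N/n+1/N$. This proves (i).

For a regular graph, $\Sigma$ is $2/N$ times the normalized Laplacian. Lyons and Oveis Gharan (2018, Theorem 1.3) show that, on a connected regular graph, the $j$th smallest nonzero eigenvalue of this Laplacian is at least $j^2/(100N^2)$. Their statement concerns the lazy walk, whose Laplacian is half as large.

Thus $t\Sigma$ has at most $N\{50N/(t\kappa)\}^{1/2}$ nonzero eigenvalues below $1/\kappa$, which gives $\kappa(t)\le(200N/t)^{1/3}$. By (14), $\kappa(n_\Delta)\le C\Psi^{1/3}$. So $\vartheta\to0$, and Theorem 1 proves (ii). ∎

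### D.2 Proof of Proposition 3

Let $\varpi$ be a uniformly random ordering of the items, and let $s$ be $\Lambda$ times its centered rank vector. Write $\mathcal D_t$ for the first $t$ comparisons and $H$ for entropy. The Bayes excess risk at sample size $t$ is
$$
H(Y_{t+1}\mid X_{t+1},\mathcal D_t)-H(Y_{t+1}\mid X_{t+1},\varpi).
$$
As $\Lambda\to\infty$, this converges to $r_t:=H(Y_{t+1}\mid X_{t+1},\mathcal D_t)$ in the noiseless model. The minimax risk at sample size $t$ is therefore at least $r_t$. For $T=\lceil N^{3/2}\rceil$, the chain rule in that model gives
$$
\sum_{t<T}r_t=\log N!-H(\varpi\mid\mathcal D_T).
$$

An ordering that disagrees with $\varpi$ on more than a fraction $2\log(N!)/T$ of the pairs is consistent with $\mathcal D_T$ with probability at most $(N!)^{-2}$. So, except with probability $1/N!$, all consistent orderings lie within $k=\lceil N^{3/2}\log N\rceil$ inversions of $\varpi$.

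Counting inversion tables, as in Mao et al. (2018), there are at most
$$
\binom{N+k}N\le\{e(1+k/N)\}^N
$$
such orderings. Hence $H(\varpi\mid\mathcal D_T)\le\{\tfrac12+o(1)\}N\log N$, and $\sum_{t<T}r_t\ge\{\tfrac12-o(1)\}N\log N$.

Since $r_t\le\log2$, the terms with $t<N\sqrt{\log N}$ contribute $o(N\log N)$. Over the remaining range, $\sum_t1/t=\{\tfrac12+o(1)\}\log N$. Some $t$ in that range must therefore satisfy $t\,r_t\ge\{1-o(1)\}N$. Take $n_N=t$. ∎
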